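\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\keep}{\mathrm{keep}}
\newcommand{\flip}{\mathrm{flip}}

\begin{document}

\title{\bf The majority can still rule:\\
On boosting by voting in the presence of\\
random classification noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{KS05} showed that a weak learner which tolerates random classification noise can be boosted to error $\eta+\eps$, where $\eta$ is the noise rate. Their booster and its successors build branching programs, and the best bound we know of on the number of calls to a weak learner with edge $\gamma$ is $O(\gamma^{-4}\log^2(1/\eps))$. We show that an unweighted majority vote achieves the same error with $O(\gamma^{-2}\log(1/\eps))$ calls. For fixed $\eta$ and $\gamma\le\eps$, this number of calls is optimal among all black-box boosters. We also find the best achievable error when the weak learner tolerates only a limited amount of noise, and we show that a booster which never changes a label cannot boost in this model.
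\end{abstract}

\section{Introduction}

The title of \citet{LS10} reports that ``random classification noise defeats all convex potential boosters.'' These boosters, which include AdaBoost \citep{FS97}, reweight examples according to their margins and output a vote over weak hypotheses. Their sensitivity to noise has prompted a long search for alternatives \citep[see][]{Freund01,KS05,LS05,LS08,Freund09,DIK21,MNW23}.

Here we ask how much of this design has to be given up. Can a booster that outputs a vote be provably tolerant of random classification noise (RCN), and can it use as few weak hypotheses as are needed without noise?

\medskip
\noindent {\bf Background.}
In the model of \citet{KS05}, labels are flipped independently with probability $\eta$, and the weak learner is only guaranteed to work on data whose noise is of the same uniform kind. Adapting the branching programs of \citet{MM02}, they reached error $\eta+\eps$ with respect to the clean labels. They also showed that, if one-way functions exist, efficient black-box boosters cannot go below $\eta$. Martingale boosting \citep{LS05} reaches error $\eta+\eps$ with a simpler branching program. It has $O(\gamma^{-4}\log^2(1/\eps))$ nodes, and the weak learner is called separately at each node. A later version adapts to the edges of the weak hypotheses \citep{LS08}.

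To our knowledge, no such guarantee has been proved for any booster that outputs a vote. The negative result of \citet{LS10} leaves open the case of non-convex potentials, such as those of boost-by-majority \citep{Freund95} and BrownBoost \citep{Freund01}, and \citet{Freund09} gave experimental evidence in favor of the related RobustBoost. \citet{MNW23} avoid the negative result by replacing votes with other models, such as trees. Other positive results ask more of the weak learner: that it use statistical queries \citep{AD98}, that it be agnostic \citep{KK09}, or that it tolerate Massart noise \citep{DIK21}.

\medskip
\noindent {\bf This note.}
We answer both questions affirmatively. Suppose that the weak learner can be run at a noise rate $\nu\geq\eta$, and let
\begin{equation}\label{eq:beta}
\beta(\eta,\nu):=\frac{\eta(1-\nu)}{\eta(1-\nu)+\nu(1-\eta)}.
\end{equation}
This quantity decreases from $1/2$ at $\nu=\eta$ to $\eta$ at $\nu=1/2$. Our main result, Theorem~\ref{thm:main}, is that a majority vote of $O(\gamma^{-2}\log(1/\eps))$ weak hypotheses achieves error $\beta(\eta,\nu)+\eps$. The booster mixes the boost-by-majority potential with its mirror image. The mixture gives comparable weights to the margins $m$ and $-m$, and this makes it possible to restore uniform noise by flipping some labels.

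We give two converses, which hold however the weak hypotheses are combined. Theorem~\ref{thm:lower} shows that, for small $\gamma$, neither the error (\ref{eq:beta}) nor the order of the number of calls can be improved. Theorem~\ref{thm:noflip} shows that a booster which only reweights its examples can be held to error $1/2-2\gamma$. This covers boost-by-majority, BrownBoost and RobustBoost in their original forms. Thus noise-tolerant boosting needs relabeling, but it does not need branching; see Table~\ref{t:boosters}. Section~\ref{sec:variants} gives an adaptive version of the booster and a version for Massart noise.

\begin{table}[t]
\centering
\begin{tabular}{|l||l|l|l|}
\hline
Booster & Output & Calls & Worst-case error\\
\hline
Reweighting only (Theorem~\ref{thm:noflip}) & any & any & $\geq 1/2-2\gamma$\\
\hline
\citet{KS05} & branching program & polynomial & $\leq\eta+\eps$\\
\hline
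\citet{LS05} & branching program & $O(\gamma^{-4}\log^2\frac1\eps)$ & $\leq\eta+\eps$\\
\hline
Theorem~\ref{thm:main} & majority vote & $O(\gamma^{-2}\log\frac1\eps)$ & $\leq\eta+\eps$\\
\hline
\end{tabular}
\caption{Boosting a weak learner that tolerates RCN at every rate below $1/2$.}
\label{t:boosters}
\end{table}

\section{Preliminaries}

\subsection{Background: the model of \citet{KS05}}

\noindent {\bf Noisy examples.}
Let $f:X\to\bits$ be a target from a class $\cC$, and let $\cD$ be a distribution over $X$. A draw from $\cD_\eta$ is a pair $(x,y)$ in which $x\sim\cD$ and $y$ is $f(x)$, flipped independently with probability $\eta$. The \emph{error} of $h:X\to\bits$ is $\Pr_{x\sim\cD}[h(x)\neq f(x)]$, and its \emph{edge} is $\E_{x\sim\cD}[f(x)h(x)]$. We assume that the booster knows $\eta$, and return to this point in Section~\ref{sec:discussion}.

\begin{definition}\label{def:weak}
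Let $0<\bar\nu\leq 1/2$. A \emph{$\gamma$-weak learner for $\cC$ with tolerance $\bar\nu$} takes a rate $\nu\in[0,\bar\nu)$, a confidence parameter $\delta$ and a list of $n(\nu,\delta)$ labeled examples, and returns some $h:X\to\bits$. For every $f\in\cC$ and every $\cD$, if the examples are independent draws from $\cD_\nu$, then with probability at least $1-\delta$ the edge of $h$ under $\cD$ is at least $\gamma$.
\end{definition}

Nothing is promised about $h$ on other inputs. The noise-tolerant weak learners of \citet{KS05} correspond to $\bar\nu=1/2$, with resources polynomial in $1/(1-2\nu)$.

\subsection{Background: the potential of \citet{Freund95}}

We recall the boost-by-majority potential \citep[see also][]{Schapire01}. Let $T$ be odd, and let $\xi_1,\dots,\xi_T$ be independent random signs with mean $\gamma$. Define
\[
B_t(m):=\Pr[m+\xi_{t+1}+\cdots+\xi_T<0],\qquad
b_t(m):=\Pr[m+\xi_{t+1}+\cdots+\xi_T=0].
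\]
If $m$ is an integer with the parity of $t-1$, then $m+\xi_{t+1}+\cdots+\xi_T$ is even, so $B_t(m-1)-B_t(m+1)=b_t(m)$. Since also $B_{t-1}(m)=\E[B_t(m+\xi_t)]$, for such $m$ and for $z\in\bits$ we have
\begin{equation}\label{eq:bbm}
B_t(m+z)=B_{t-1}(m)-\tfrac12\, b_t(m)(z-\gamma).
\end{equation}
Hoeffding's inequality gives $B_0(0)\leq e^{-\gamma^2T/2}$.

In round $t$, boost-by-majority gives weight $b_t(m)$ to an example whose margin is $m$. Flipping a label negates the margin, and $b_t(-m)/b_t(m)$ can be exponentially large. After reweighting, the noise rate therefore varies from point to point and can be close to $1$, so Definition~\ref{def:weak} does not apply.

\section{A majority-vote booster that tolerates random classification noise}
\label{sec:main}

In this section we fix $0<\eta\leq\nu<1/2$ and write $\beta=\beta(\eta,\nu)\leq 1/2$. The definition of $\beta$ can be written as
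\begin{equation}\label{eq:odds}
\frac{1-\eta}{\eta}=\frac{1-\nu}{\nu}\cdot\frac{1-\beta}{\beta}.
\end{equation}
Informally, a noisy label carries a likelihood ratio of $(1-\eta)/\eta$ about the clean one. The weak learner needs a factor $(1-\nu)/\nu$ of this, and the booster may spend the rest on reweighting.

\medskip
\noindent {\bf The mirrored potential.}
Define
\[
\Phi_t(m):=(1-\beta)B_t(m)+\beta\,(1-B_t(-m)),\qquad
w_t(m):=(1-\beta)\,b_t(m)+\beta\, b_t(-m).
\]

\begin{lemma}\label{l:potential}
We have $\Phi_0(0)\leq\beta+e^{-\gamma^2T/2}$, and $\Phi_T(m)=\mathbf{1}[m<0]$ for odd $m$. If $m$ has the parity of $t-1$ and $z\in\bits$, then
\[
\Phi_t(m+z)\leq\Phi_{t-1}(m)-\tfrac12\, w_t(m)(z-\gamma).
\]
\end{lemma}
\begin{proof}
The first claim holds because $\Phi_0(0)=\beta+(1-2\beta)B_0(0)$. The second holds because $B_T(m)=1-B_T(-m)=\mathbf{1}[m<0]$ when $m\neq0$. Applying (\ref{eq:bbm}) to $(m,z)$ and to $(-m,-z)$ gives
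\[
\Phi_t(m+z)-\Phi_{t-1}(m)
=-\tfrac12(1-\beta)\,b_t(m)(z-\gamma)-\tfrac12\beta\, b_t(-m)(z+\gamma),
\]
and the third claim follows since $z+\gamma\geq z-\gamma$.
\end{proof}

\noindent {\bf The filter.}
We would like to weight each point according to its \emph{clean} margin, which we do not see. Let $F:X\to\R$ be the current vote, and let $w$ be any function of the form
\begin{equation}\label{eq:mirror}
w(m)=(1-\beta)\,b(m)+\beta\, b(-m),\qquad b:\R\to[0,1].
\end{equation}
On an example $(x,y)$, the \emph{$(F,w)$-filter} computes the noisy margin $m=yF(x)$. It emits $(x,y)$ with probability $\keep(m)$, emits $(x,-y)$ with probability $\flip(m)$, and otherwise emits nothing, where
\begin{align*}
\keep(m)&:=(1-\eta)(1-\nu)\,w(m)-\eta\nu\, w(-m),\\
\flip(m)&:=(1-\eta)\nu\, w(m)-\eta(1-\nu)\,w(-m).
\end{align*}
The idea of rejecting some examples and flipping others so as to equalize noise rates is due to \citet{KS05}, who use it to balance a node of a branching program. The formulas above come from the usual unbiased correction for label noise \citep{Kearns98,NDRT13}. That correction can produce negative numbers, and the purpose of (\ref{eq:mirror}) is to prevent this.

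\begin{lemma}\label{l:filter}
The numbers $\keep(m)$ and $\flip(m)$ are nonnegative and sum to at most $1$. Let $Z:=\E_{x\sim\cD}[w(f(x)F(x))]$. On a draw from $\cD_\eta$, the filter emits an example with probability $(1-2\eta)Z$. If $Z>0$, the emitted example is distributed as $\cD'_\nu$, where $\cD'$ has density $w(f(x)F(x))/Z$ with respect to $\cD$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the denominator in (\ref{eq:beta}). Then
\[
\flip(m)=\Delta\big((1-\beta)w(m)-\beta w(-m)\big)=\Delta(1-2\beta)\,b(m)\geq0.
\]
Since $\nu<1/2$ we have $\keep(m)\geq\flip(m)$. Their sum is $(1-\eta)w(m)-\eta w(-m)\leq1$.

Now fix $x$ and let $m=f(x)F(x)$. The noisy margin is $m$ with probability $1-\eta$ and $-m$ with probability $\eta$. So the filter emits $(x,f(x))$ and $(x,-f(x))$ with respective probabilities
\begin{align*}
(1-\eta)\,\keep(m)+\eta\,\flip(-m)&=(1-2\eta)(1-\nu)\,w(m),\\
(1-\eta)\,\flip(m)+\eta\,\keep(-m)&=(1-2\eta)\,\nu\, w(m).
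\end{align*}
(In each line the terms containing $w(-m)$ cancel.) The remaining claims follow.
\end{proof}

\noindent {\bf The booster.}
Given $\eps,\delta\in(0,1)$, let $T$ be the least odd integer that is at least $2\gamma^{-2}\ln(2/\eps)$, and let
\[
n:=n\Big(\nu,\frac{\delta}{2T}\Big),\qquad
\mu:=\frac{\eps}{2T},\qquad
n':=\left\lceil\frac{2n+8\ln(2T/\delta)}{(1-2\eta)\mu}\right\rceil .
\]
Start with $F_0=0$, and for $t=1,\dots,T$ do the following:
\begin{itemize}
\item Pass $n'$ fresh draws from $\cD_\eta$ through the $(F_{t-1},w_t)$-filter.
\item Run the weak learner, with parameters $\nu$ and $\delta/(2T)$, on the first $n$ emitted examples. If fewer than $n$ were emitted, run it on any $n$ examples.
\item Call its output $h_t$, and set $F_t:=F_{t-1}+h_t$.
\end{itemize}
The final classifier is the majority vote $\sign(h_1+\cdots+h_T)$.

\begin{theorem}\label{thm:main}
Let $0<\eta\leq\nu<\bar\nu$, and suppose that the booster is given a $\gamma$-weak learner for $\cC$ with tolerance $\bar\nu$. For every $f\in\cC$ and every $\cD$, it makes $T=O(\gamma^{-2}\log(2/\eps))$ calls and draws $Tn'$ examples, and with probability at least $1-\delta$ its majority vote has error at most $\beta(\eta,\nu)+\eps$.
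\end{theorem}
\begin{proof}
Condition on the rounds before round $t$, and let $Z_t:=\E_{\cD}[w_t(fF_{t-1})]$. We claim that with probability at least $1-\delta/T$,
\begin{equation}\label{eq:round}
\E_{\cD}\big[w_t(fF_{t-1})\,(fh_t-\gamma)\big]\geq-2\mu .
\end{equation}
If $Z_t<\mu$ this holds for every $h_t$, so suppose that $Z_t\geq\mu$. By Lemma~\ref{l:filter} the expected number of emitted examples is at least $2n+8\ln(2T/\delta)$. By a Chernoff bound, at least $n$ are emitted except with probability $\delta/(2T)$. Given this, the first $n$ are independent draws from $\cD'_\nu$. So, except with a further probability $\delta/(2T)$, the edge of $h_t$ under $\cD'$ is at least $\gamma$, and the left side of (\ref{eq:round}) is nonnegative.

With probability at least $1-\delta$, then, (\ref{eq:round}) holds in every round. Apply Lemma~\ref{l:potential} with $m=f(x)F_{t-1}(x)$ and $z=f(x)h_t(x)$, and average over $x$. This gives $\E_\cD[\Phi_t(fF_t)]\leq\E_\cD[\Phi_{t-1}(fF_{t-1})]+\mu$, and hence
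\[
\Pr_{\cD}[\sign(F_T)\neq f]=\E_\cD[\Phi_T(fF_T)]\leq\Phi_0(0)+T\mu\leq\beta+\eps. \qedhere
\]
\end{proof}

The denominator $\Delta=\eta+\nu(1-2\eta)$ of (\ref{eq:beta}) is at least $\eta$, so
\[
\beta(\eta,\nu)-\eta=\frac{\eta(1-\eta)(1-2\nu)}{\Delta}\leq1-2\nu .
\]
When $\bar\nu=1/2$ we may therefore take $\nu=\max\{\eta,(1-\eps)/2\}$ and obtain error $\eta+2\eps$. Halving $\eps$ gives the last row of Table~\ref{t:boosters}. The weights are mixtures of binomial probabilities, so the booster runs in polynomial time if the weak learner does.

\section{Limits on all black-box boosters}
\label{sec:lower}

For the lower bounds, $\cD$ is uniform on a domain of size $N$. A \emph{black-box booster with $T$ calls} knows $\cD$, $\eta$, $\gamma$, $\bar\nu$ and the function $n(\cdot,\cdot)$, but not $f$ or $\cC$. It draws examples from $\cD_\eta$, calls the weak learner $T$ times on inputs of its choice, sees the whole truth table of each weak hypothesis, and outputs any classifier. Its running time is unlimited. We assume only that, with the other parameters fixed, it draws $o(\sqrt N)$ examples as $N\to\infty$. The booster is \emph{label-preserving} if every example that it passes to the weak learner is one that it drew, with the label unchanged.

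As in the lower bounds of \citet{Freund95} and \citet{KS05}, we use a weak learner that knows the target and tries not to reveal it. Its behavior at a single point is described by the following object.

\begin{definition}\label{def:scheme}
A \emph{scheme} consists of jointly distributed random signs $f,h_1,\dots,h_T$, together with a \emph{score} $\sigma_t(z)$ for each $t\leq T$, $z\in\bits$ and $\nu\in[0,\bar\nu)$. The score is a function of $z,\nu,f,h_1,\dots,h_t$ with absolute value at most $\Lambda:=1+2/\eta$, and it always satisfies
\begin{equation}\label{eq:unbiased}
(1-\nu)\,\sigma_t(f)+\nu\,\sigma_t(-f)=fh_t .
\end{equation}
The \emph{Bayes error} $e^*$ of the scheme is the least probability of error in predicting $f$ from $h_1,\dots,h_T$.
\end{definition}

By (\ref{eq:unbiased}), the average score estimates the edge of $h_t$ when the noise really is uniform. The next lemma says that if the booster cannot make the average score small, then it learns little beyond $h_1,\dots,h_T$. (See Appendix~\ref{a:hiding} for the proof.)

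\begin{lemma}\label{l:hiding}
Let $0<\gamma\leq1/6$. Fix a scheme, and let $y$ be $f$ flipped independently with probability $\eta$. Suppose that for all $t$ and $\nu$, and for both $z=y$ and $z=-y$,
\begin{equation}\label{eq:pass}
\E[\sigma_t(z)\mid h_1,\dots,h_{t-1},y]\geq3\gamma .
\end{equation}
Then for every black-box booster with $T$ calls there are a domain, a target, and a $\gamma$-weak learner for that target with tolerance $\bar\nu$, on which the booster has expected error at least $e^*-\gamma/2$. If (\ref{eq:pass}) is assumed only for $z=y$, the same holds for label-preserving boosters.
\end{lemma}

\subsection{The error and the number of calls}

In the noise-free lower bound of \citet{Freund95}, each weak hypothesis is an independent, slightly biased guess at the target. We stop the guesses at a point once the evidence about its label is strong enough, as in the sequential test of \citet{Wald45}.

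\begin{theorem}\label{thm:lower}
For all $0<\eta<\bar\nu\leq1/2$ there are constants $c,C>0$ such that the following holds. For every $0<\gamma\leq1/6$ and every black-box booster with $T$ calls, there are a target and a $\gamma$-weak learner with tolerance $\bar\nu$ on which the booster has expected error at least
\[
\beta(\eta,\bar\nu)-C\gamma+c\,e^{-C\gamma^2T}.
\]
In particular, if $\gamma\leq\eps$ and $\eps$ is sufficiently small, then expected error $\beta(\eta,\bar\nu)+\eps$ requires $T=\Omega(\gamma^{-2}\log(1/\eps))$.
\end{theorem}
\begin{proof}
Let
\[
g:=3\gamma,\qquad a:=\ln\frac{1+g}{1-g}\leq7\gamma,\qquad
\rho:=\frac{(1-\eta)\bar\nu}{\eta(1-\bar\nu)}>1 ,
\]
so that $\beta(\eta,\bar\nu)=1/(1+\rho)$. Let $K\geq2$ be the least integer with $e^{a(K-1)}\geq\rho$.

Let $f$ be a uniform sign and let $Y_0=0$. If $|Y_{t-1}|<K$, let $h_t$ be $f$ times a fresh random sign with mean $g$, and set $Y_t=Y_{t-1}+h_t$. If $|Y_{t-1}|=K$, set $h_t=\sign(Y_{t-1})$ and $Y_t=Y_{t-1}$. Given $h_1,\dots,h_t$, the odds in favor of $f=1$ are $e^{aY_t}$.

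We first define the scores for $\nu\geq\eta$. If $|Y_{t-1}|<K$, put $\sigma_t(z)=fh_t$, which satisfies (\ref{eq:unbiased}) and (\ref{eq:pass}). Otherwise, with $s=\sign(Y_{t-1})$, put
\[
\sigma_t(s)=g,\qquad
\sigma_t(-s)=\begin{cases}
g+(1-g)/\nu&\text{if }f=s,\\
g-(1+g)/(1-\nu)&\text{if }f=-s.
\end{cases}
\]
These scores are bounded by $\Lambda$, and (\ref{eq:unbiased}) holds for both values of $f$. Given $h_1,\dots,h_{t-1}$ and $y$, the odds in favor of $f=s$ are at least
\[
e^{aK}\frac{\eta}{1-\eta}\;\geq\; e^a\frac{\bar\nu}{1-\bar\nu}\;\geq\;\frac{(1+g)/(1-\nu)}{(1-g)/\nu},
\]
which gives (\ref{eq:pass}) for both labels. For $\nu<\eta$, use the expected score at rate $\eta$ after flipping $z$ with probability $(\eta-\nu)/(1-2\nu)$. This extra flip turns noise of rate $\nu$ into noise of rate $\eta$, so all the requirements are preserved.

It remains to bound $e^*=\E[1/(1+e^{a|Y_T|})]$. Since $g=\tanh(a/2)$, from a position $j$ with $|j|<K$ the walk $Y$ moves to $j\pm1$ with probability
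\[
\frac{1\pm g\tanh(aj/2)}{2}=\sqrt{1-g^2}\;\frac{\cosh(a(j\pm1)/2)}{2\cosh(aj/2)} .
\]
Define
\[
\varphi(j):=\frac{\cos(\pi j/(2K))}{\cosh(aj/2)},\qquad q:=\sqrt{1-g^2}\,\cos\frac{\pi}{2K}.
\]
Then $\E[\varphi(Y_t)\mid Y_{t-1}]=q\,\varphi(Y_{t-1})$, with both sides equal to zero once the walk has stopped. Hence $\E[\varphi(Y_T)]=q^T$. Writing $A=aK$, for $|j|\leq K$ we have
\[
\frac1{1+e^{a|j|}}-\frac1{1+e^{A}}
=\frac{\sinh(a(K-|j|)/2)}{2\cosh(A/2)\cosh(aj/2)}
\geq\frac{A}{2\pi\cosh(A/2)}\,\varphi(j),
\]
using $\sinh u\geq u$ and $\cos(\pi j/(2K))\leq\pi(K-|j|)/(2K)$. Therefore
\[
e^*\geq\frac1{1+e^A}+\frac{A}{2\pi\cosh(A/2)}\,q^T .
\]
Now $\ln\rho\leq A\leq\ln\rho+2a$. So the first term is at least $\beta(\eta,\bar\nu)-a/2$, and the coefficient of $q^T$ is at least a positive constant depending only on $\rho$. Finally, since $g\leq1/2$ and $K\geq2$,
\[
q\geq\exp\Big(-g^2-\frac{\pi^2}{4K^2}\Big),\qquad\text{where}\qquad \frac1K\leq\frac{7\gamma}{\ln\rho}.
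\]
Lemma~\ref{l:hiding} completes the proof.
\end{proof}

\subsection{Boosters that only reweight}

\citet{LS22} observed that a booster using the linear ``unhinged'' potential can be answered with a single hypothesis in every round. In the present model this can be done to every label-preserving booster.

\begin{theorem}\label{thm:noflip}
Let $0<\eta<1/2$ and $0<\gamma\leq1/6$. For every $T$ and every label-preserving black-box booster with $T$ calls, there are a target and a $\gamma$-weak learner with tolerance $1/2$ on which the booster has expected error at least $1/2-2\gamma$.
\end{theorem}
\begin{proof}
Let $f$ be a uniform sign, let $u$ be an independent sign with mean $g=3\gamma$, and let $h_1=\cdots=h_T=fu$. The Bayes error is $(1-g)/2$. Put $\sigma_1(z)=u$, which satisfies (\ref{eq:unbiased}) and (\ref{eq:pass}). For $t\geq2$, write $\lambda=1-2\nu$ and $\lambda_0=1-2\eta$, and put
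\[
\sigma_t(z)=u-k\,(u-g)(fz-\lambda),\qquad\text{where }k:=\frac{\lambda_0}{1-\lambda\lambda_0}\leq\frac1{2\eta}.
\]
This is bounded by $\Lambda$, and it satisfies (\ref{eq:unbiased}) because $fz$ has mean $\lambda$ under noise of rate $\nu$.

Let $\omega=fy$, which has mean $\lambda_0$ and is independent of $u$, and let $v=yh_1=u\omega$. We have $\sigma_t(y)-g=(u-g)(1-k(\omega-\lambda))$, so
\[
\E[\sigma_t(y)-g]=0,\qquad
\E[(\sigma_t(y)-g)\,v]=(1-g^2)\big(\lambda_0-k(1-\lambda\lambda_0)\big)=0 .
\]
As $v$ is a sign, these equations give $\E[\sigma_t(y)\mid v]=g$. Since $h_1$ is independent of $(u,\omega)$, it follows that $\E[\sigma_t(y)\mid h_1,y]=g$. This is (\ref{eq:pass}) for $z=y$, and Lemma~\ref{l:hiding} applies.
\end{proof}

\section{Two variants}
\label{sec:variants}

We return to the setting of Section~\ref{sec:main}, with $\beta=\beta(\eta,\nu)$.

\subsection{Adapting to the edges}

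Like AdaBoost and adaptive martingale boosting \citep{LS08}, the booster can be made to work without knowing $\gamma$ and to profit from large edges. We use a sliding sigmoidal potential, as BrownBoost does, and again add its mirror image. Let $S(u)=1/(1+e^u)$ and $s(u)=-S'(u)=S(u)S(-u)$, and define
\[
\Psi_r(m):=(1-\beta)S(m+r)+\beta S(m-r),\qquad
w^{(r)}(m):=(1-\beta)s(m+r)+\beta s(m-r).
\]
Since $s$ is even, $w^{(r)}$ has the form (\ref{eq:mirror}), so Lemma~\ref{l:filter} applies to it.

Start with $F_0=0$ and $r_0=\ln(1/\eps)$. In round $t$, obtain $h_t$ using the $(F_{t-1},w^{(r_{t-1})})$-filter. Let $\gamma_t\in(0,1]$ be a lower bound on its edge under the filtered distribution, and set
\[
F_t=F_{t-1}+\gamma_th_t/2,\qquad r_t=\max\{0,\,r_{t-1}-\gamma_t^2/10\}.
\]

\begin{proposition}\label{p:adaptive}
Once $\gamma_1^2+\cdots+\gamma_t^2\geq10\ln(1/\eps)$, there is a threshold $\tau$ for which the weighted vote $\sign(F_t-\tau)$ has error at most $\beta+\eps$.
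\end{proposition}
\begin{proof}
We have $|s'|\leq s$, and so $s(u+d)\leq e^{|d|}s(u)$. For $|d|\leq1$, Taylor's theorem gives
\[
S(u+d)\leq S(u)-s(u)d+s(u)(e^{|d|}-1-|d|)\leq S(u)-s(u)(d-d^2).
\]
Let $\alpha,\theta\geq0$ with $\alpha+\theta\leq1$, and let $z\in\bits$. Since $S$ is decreasing,
\begin{equation}\label{eq:adaptive}
\Psi_{r-\theta}(m+\alpha z)\leq\Psi_r(m+\alpha z-\theta)
\leq\Psi_r(m)-w^{(r)}(m)\big(\alpha z-\theta-(\alpha+\theta)^2\big).
\end{equation}
In round $t$ we have $\alpha=\gamma_t/2$ and $\theta\leq\gamma_t^2/10$, so $\theta+(\alpha+\theta)^2\leq0.46\gamma_t^2\leq\alpha\gamma_t$. Hence $\E_\cD[\Psi_{r_t}(fF_t)]$ never increases. It starts at $\beta+(1-2\beta)S(r_0)\leq\beta+\eps$. When $r_t=0$ it equals $\E_\cD[S(fF_t)]$, which is the expected error of $\sign(F_t-\tau)$ when $\tau$ is drawn from the logistic distribution.
\end{proof}

The edges can be estimated, and the threshold chosen, from fresh noisy examples, because uniform noise multiplies every edge by the same known factor. If the mean weight $\E_\cD[w^{(r)}(fF)]$ is too small for efficient sampling, one can lower $r$ by $\min\{1,r\}$ without calling the weak learner. By (\ref{eq:adaptive}) with $\alpha=0$, this adds at most twice the mean weight to the error bound, and it happens at most $\lceil r_0\rceil$ times.

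\subsection{Massart noise}

A distribution over $X\times\bits$ has \emph{Massart noise at most $\eta$} if, for some $f\in\cC$, the label of each $x$ differs from $f(x)$ with a probability $\eta(x)\leq\eta$. In the model of \citet{DIK21}, edges and errors are measured against the noisy labels. The weak learner must, with high probability, achieve $\E[yh(x)]\geq\gamma$ on every distribution with Massart noise at most $\nu=1/2-\alpha$. Their booster reaches error $\eta(1+O(\alpha))$. Its classifier is not a vote, since whether a weak hypothesis is applied at a point depends on the running total there.

\begin{proposition}\label{p:massart}
In this model, run the booster of Section~\ref{sec:main} with $\keep=w_t$ and $\flip=0$. With probability at least $1-\delta$, its majority vote satisfies $\Pr[\sign(F_T(x))\neq y]\leq\beta+\eps$.
\end{proposition}
\begin{proof}
By (\ref{eq:mirror}), $w_t(-m)\leq\frac{1-\beta}{\beta}w_t(m)$. At a point with clean margin $m$, the odds that an emitted label is wrong are therefore
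\[
\frac{\eta(x)\,w_t(-m)}{(1-\eta(x))\,w_t(m)}\leq\frac{\eta}{1-\eta}\cdot\frac{1-\beta}{\beta}=\frac{\nu}{1-\nu},
\]
by (\ref{eq:odds}). So the filtered distribution has Massart noise at most $\nu$. The filter emits an example with probability $\E[w_t(yF_{t-1}(x))]$, and the proof of Theorem~\ref{thm:main} now applies with $y$ in place of $f(x)$.
\end{proof}

Here $\beta\leq\eta(1+2\alpha)/(1-2\alpha)$. For $\alpha\leq1/4$, a majority vote of $O(\gamma^{-2}\log(1/(\alpha\eta)))$ weak hypotheses thus has error $\eta(1+O(\alpha))$.

\section{Discussion}

For a fixed noise rate and small $\gamma$, a majority vote is as good as any other way of combining noise-tolerant weak hypotheses. It reaches the best possible error, and it uses the fewest possible calls up to a constant factor.

The filter of Section~\ref{sec:main} uses the value of $\eta$. If only an upper bound below $1/2$ is known, one can try every value on a fine grid and compare the resulting votes on fresh examples. This works because an error of $\zeta$ in the noise rate changes the law of $M$ examples by at most $\zeta M$ in total variation. The search multiplies the number of calls by a polynomial factor, although the final vote is no larger. We do not know whether this factor can be avoided.

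The weak learners of Section~\ref{sec:lower} are adversarial, as the black-box model permits. Theorem~\ref{thm:noflip} therefore does not say how BrownBoost behaves when each weak hypothesis exactly minimizes the weighted error over a fixed base class.

\appendix

\section{A weak learner that hides the target}
\label{a:hiding}

In this appendix we prove Lemma~\ref{l:hiding}. Take an independent copy of the scheme at each of the $N$ points of the domain. This defines functions $f,h_1,\dots,h_T$ and scores $\sigma_t(x,z)$. Let $h_0$ be the constant $1$.

\medskip
\noindent {\bf The weak learner.}
It has integer parameters $\ell,P,n_2$, which depend on $\nu$ and $\delta$ but not on $N$ or on the random functions. It splits its input into a first list of $2\ell P$ examples and a second list of $n_2$ examples. Let $H$ be the set of points that occur at least $\ell$ times in the first list. Let $L$ consist of the examples in the second list whose points lie outside $H$. The weak learner computes an \emph{index} $j$ as follows:
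\begin{itemize}
\item If $|L|<n_2/8$, or if some point occurs twice in $L$, then $j=0$.
\item Otherwise $j$ is the least $t\geq1$ such that the average of $\sigma_t$ over $L$ is at least $2\gamma$, and $j=\infty$ if there is no such $t$.
\end{itemize}
If $j=\infty$ it returns $f$. Otherwise it returns the hypothesis that equals $h_j$ outside $H$ and gives each point of $H$ its majority label in the first list.

\medskip
\noindent {\bf It satisfies Definition~\ref{def:weak}.}
Fix any outcome of the random functions, and suppose that the examples are drawn from $\cD'_\nu$ for an arbitrary $\cD'$. By Chernoff, Hoeffding and union bounds:
\begin{enumerate}
\item All majority labels on $H$ are correct, except with probability $2Pe^{-\ell(1-2\nu)^2/2}$.
\item Every point of mass at least $1/P$ lies in $H$, except with probability $Pe^{-\ell/4}$.
\item Given item 2, no point occurs twice in $L$, except with probability $n_2^2/P$.
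\item If $\cD'(H)<3/4$ then $|L|\geq n_2/8$, except with probability $e^{-n_2/32}$.
\item If $|L|\geq n_2/8$ then, for every $t$, the average of $\sigma_t$ over $L$ is within $\gamma$ of $\E_{\cD'}[fh_t\mid x\notin H]$, except with probability $2Te^{-n_2\gamma^2/(16\Lambda^2)}$. This uses (\ref{eq:unbiased}).
\end{enumerate}
Choose $n_2$, then $P$, then $\ell$, so that each of these five probabilities is at most $\delta/5$, and so that
\begin{equation}\label{eq:n2}
T(T+1)^T\,e^{-n_2\gamma^2/(16\Lambda^2)}\leq\gamma/4 .
\end{equation}
Suppose that all five events hold. If $\cD'(H)\geq3/4$, the output has edge at least $1/2$. Otherwise $j\neq0$, and the output is correct on $H$ and has edge at least $\gamma$ conditioned on $x\notin H$. In both cases its edge is at least $\gamma$.

\medskip
\noindent {\bf The $t$th call has index at most $t$.}
We may assume that the booster draws all of its $M=o(\sqrt N)$ examples at the start. Their points are distinct except with probability $M^2/N=o(1)$. Condition on these points, assumed distinct, and on the booster's coins.

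Fix $t$ and a sequence $j_1,\dots,j_{t-1}$ with $0\leq j_i\leq i$. Simulate the booster, answering its first $t-1$ calls as though their indices were $j_1,\dots,j_{t-1}$. The input to the $t$th simulated call, including $\nu$, $\delta$ and $L$, is then a function of the booster's noisy labels and of $h_1,\dots,h_{t-1}$. Condition on these as well.

If $L$ is too short or has a repeated point, the index of this input is $0$. Otherwise the scores $\sigma_t(x,z)$ for $(x,z)\in L$ are independent, because they belong to distinct points. Each has mean at least $3\gamma$. For a point that the booster drew, this is (\ref{eq:pass}); for any other point, it follows by averaging (\ref{eq:pass}) over $y$. A label-preserving booster uses only points that it drew, with $z=y$, so it needs only that case of (\ref{eq:pass}). By Hoeffding's inequality, the index exceeds $t$ with probability at most $e^{-n_2\gamma^2/(16\Lambda^2)}$.

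Take a union bound over $t$ and over the at most $(T+1)^T$ sequences. By (\ref{eq:n2}), except with probability $\gamma/4$, no simulated $t$th call has index greater than $t$. In that event, by induction on $t$, the real execution coincides with one of the simulations.

\medskip
\noindent {\bf The error.}
Each complete simulation outputs a classifier $G$ that is a function of the noisy labels and of $h_1,\dots,h_T$. Given these, the events $G(x)\neq f(x)$ at the $N-M$ points that were not drawn are independent. Each has probability at least the conditional Bayes error of $f(x)$ given $h_1(x),\dots,h_T(x)$, whose mean is $e^*$. There are at most $(T+1)^T$ simulations, so by Hoeffding's lemma the smallest of their errors has expectation at least
\[
\Big(1-\frac MN\Big)e^*-\sqrt{\frac{T\ln(T+1)}{2N}} .
\]
The expected error of the real booster is therefore at least $e^*-\gamma/4-o(1)$, which is at least $e^*-\gamma/2$ for large $N$. This is an average over $f,h_1,\dots,h_T$, so it holds for some fixed choice of them. \qed

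\begin{thebibliography}{99}

\bibitem[Aslam and Decatur(1998)]{AD98}
J.~A. Aslam and S.~E. Decatur. General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. \emph{Information and Computation}, 141(2), 1998.

\bibitem[Diakonikolas et~al.(2021)]{DIK21}
I.~Diakonikolas, R.~Impagliazzo, D.~M. Kane, R.~Lei, J.~Sorrell, and C.~Tzamos. Boosting in the presence of Massart noise. In \emph{COLT}, 2021.

\bibitem[Freund(1995)]{Freund95}
Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121(2), 1995.

\bibitem[Freund(2001)]{Freund01}
Y.~Freund. An adaptive version of the boost by majority algorithm. \emph{Machine Learning}, 43(3), 2001.

\bibitem[Freund(2009)]{Freund09}
Y.~Freund. A more robust boosting algorithm. arXiv:0905.2138, 2009.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1), 1997.

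\bibitem[Kalai and Kanade(2009)]{KK09}
A.~T. Kalai and V.~Kanade. Potential-based agnostic boosting. In \emph{NIPS}, 2009.

\bibitem[Kalai and Servedio(2005)]{KS05}
A.~T. Kalai and R.~A. Servedio. Boosting in the presence of noise. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Kearns(1998)]{Kearns98}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.

\bibitem[Long and Servedio(2005)]{LS05}
P.~M. Long and R.~A. Servedio. Martingale boosting. In \emph{COLT}, 2005.

\bibitem[Long and Servedio(2008)]{LS08}
P.~M. Long and R.~A. Servedio. Adaptive martingale boosting. In \emph{NIPS}, 2008.

\bibitem[Long and Servedio(2010)]{LS10}
P.~M. Long and R.~A. Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78(3), 2010.

\bibitem[Long and Servedio(2022)]{LS22}
P.~M. Long and R.~A. Servedio. The perils of being unhinged: On the accuracy of classifiers minimizing a noise-robust convex loss. \emph{Neural Computation}, 34(6), 2022.

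\bibitem[Mansour and McAllester(2002)]{MM02}
Y.~Mansour and D.~McAllester. Boosting using branching programs. \emph{Journal of Computer and System Sciences}, 64(1), 2002.

\bibitem[Mansour et~al.(2023)]{MNW23}
Y.~Mansour, R.~Nock, and R.~C. Williamson. Random classification noise does not defeat all convex potential boosters irrespective of model choice. In \emph{ICML}, 2023.

\bibitem[Natarajan et~al.(2013)]{NDRT13}
N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. In \emph{NIPS}, 2013.

\bibitem[Schapire(2001)]{Schapire01}
R.~E. Schapire. Drifting games. \emph{Machine Learning}, 43(3), 2001.

\bibitem[Wald(1945)]{Wald45}
A.~Wald. Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics}, 16(2), 1945.

\end{thebibliography}

\end{document}
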